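# Fisher Information Orders Experimental Designs for Every Model and Every Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much can be learned from labels drawn from an experimental design. Design-based methods for active classification choose their sampling distribution by analyzing a Gaussian experiment with the same information matrix. A chaining argument justifies this proxy for linear statistics of the labels. We show that it is faithful far more generally. For an arbitrary set of instances, an arbitrary metric loss, any budget and any confidence level, real labels match the Gaussian proxy up to factors logarithmic in the budget, with no dependence on the pool size. The converse holds when the label probabilities are bounded away from 0 and 1.

Both statements follow from a comparison theorem for general experiments. If one experiment has more Fisher information than another at every mixture of the model, then it is as good for estimation in every metric, up to a logarithm of the metric entropy. The model need not be convex and the target need not be linear. The comparison also holds prior by prior. As a consequence, density estimation, binary regression and white noise have the same minimax rates up to logarithms without any smoothness assumption, including regimes where Le Cam equivalence fails. Examples show that the triangle inequality is needed and that some overhead is unavoidable.

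## 1 Introduction

An active learner must decide where to spend its labels. Experimental design does this by optimizing a distribution $\lambda$ over the pool. The objective usually describes an idealized experiment in which example $i$ is observed in Gaussian noise of precision $N\lambda_i$. The complexity measures $\rho^*$ and $\gamma^*$ of Katz-Samuels et al. (2021) are a variance and a squared Gaussian width in this experiment.

The experiment that is actually run looks very different. When the budget is smaller than the pool, the idealization learns a little about every example, while the learner sees whole labels for a few examples and nothing about the rest. Katz-Samuels et al. (2021) bridge this gap for one task. Their chaining estimator recovers all differences in error within a class as accurately as least squares would in the Gaussian experiment.

That argument depends on the form of the task. It uses linearity of the target, and it uses the majorizing measure theorem to convert the Gaussian risk into a union bound. Nothing comparable is available for a nonconvex noise model or a nonlinear target, where entropy and two-point bounds can both be far from the truth. For example, estimating the average squared margin to constant accuracy takes order $\sqrt n$ uniformly drawn labels. Yet the target is one number, and any two instances on which it differs substantially can be told apart with $O(1)$ labels.

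We compare experiments without computing either risk. The proof treats an estimator for one experiment as a black box, and uses it to show that the other experiment rapidly exhausts the information needed to locate the parameter.

### 1.1 Preliminaries

Let $\Theta$ be any subset of a pseudometric space $(\mathcal M,d)$. An *experiment* $\mathsf X$ is a family of densities $(p_\theta)_{\theta\in\Theta}$ with respect to a $\sigma$-finite measure on a standard Borel space. We write $q_\theta$ for the densities of a second experiment $\mathsf Y$, $\mathsf X^m$ for $m$ independent draws, and $p_w=\sum_\theta w_\theta p_\theta$. All priors have finite support. Logarithms are natural, and $c$ denotes a universal constant that may change between statements.

An estimator is a possibly randomized $\mathcal M$-valued function of the data such that $d(\hat\theta,\theta)$ is measurable for each $\theta$. We call $\mathsf X$ *$(\epsilon,\delta)$-accurate* if some estimator satisfies $\mathbb P_\theta(d(\hat\theta,\theta)>\epsilon)\le\delta$ for all $\theta\in\Theta$. The least $m$ for which $\mathsf X^m$ is $(\epsilon,\delta)$-accurate is $N_{\mathsf X}(\epsilon,\delta)$. If $\mathcal A\subset\Theta$ is a smallest $2\epsilon$-cover of $\Theta$, we set $D(\epsilon)=\max\{2,\log|\mathcal A|\}$.

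For a prior $\pi$ and a function $f:\Theta\to\mathbb R$, define
$$
V_{\mathsf X}(\pi,f):=\operatorname{Var}\big(\mathbb E[f(\theta)\mid X]\big)=\int\frac{\big(\sum_\theta\pi_\theta (f(\theta)-\mathbb E_\pi f)\,p_\theta\big)^2}{p_\pi}.\tag{1}
$$
This is the Fisher information at the mixture $p_\pi$ in the direction given by $f$. When $p_\theta$ is affine in $\theta$, it is the quadratic form of the usual information matrix at the mean of $\pi$. Inequalities between such quantities are meant for all $\pi$ and $f$. We write $\mathsf X\preceq\mathsf Y$ if $V_{\mathsf X}\le V_{\mathsf Y}$. This is the *less noisy* order of information theory (Körner and Marton, 1977; Makur and Polyanskiy, 2018).

**Problem. Finite-Sample Comparison of Experiments:** Given only that $V_{\mathsf X}\le\kappa V_{\mathsf Y}$, bound $N_{\mathsf Y}$ in terms of $\kappa N_{\mathsf X}$.

**Remark 1.** Any map from $\Theta$ to a metric space induces a pseudometric on $\Theta$. The problem therefore includes identifying a unique best classifier, approximating it in disagreement distance, estimating all gaps up to a multiplicative factor, and estimating nonlinear functionals. Nuisance parameters can be included in $\Theta$.

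### 1.2 Main contributions

- We show that labels from any design are equivalent to their Gaussian proxy, up to logarithms of the budget, for every set of instances and every metric (Theorem 1).
- We compare the Bayes risks of two general experiments under the same prior (Theorem 2). Under the hypothesis of that theorem, the tradeoff between extra samples and lost accuracy is essentially sharp.
- We prove the minimax comparison with an overhead that does not depend on the confidence level (Theorems 3 and 4). Bounds of the form $\gamma+\rho\log(1/\delta)$ therefore keep their additive form.
- We show that the Fisher condition is necessary, that a single draw does not suffice, and that the comparison fails polynomially for a goal that is not a metric.

## 2 Experimental Design and Its Gaussian Proxy

Consider a pool of $n$ examples, where a query to example $i$ returns a $\mathrm{Bern}(\eta_i)$ label. Put $\mu_i=2\eta_i-1$, and let $\Theta\subset[0,1]^n$ be the set of possible $\eta$. Fix a design $\lambda\in\triangle_n$. One draw of the experiment $\mathsf{Lab}_\lambda$ is an index $I\sim\lambda$ together with its label. The proxy $\mathsf G_\lambda^{[t]}$ with budget $t$ observes
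$$
\sqrt{t\lambda_i}\,\mu_i+\zeta_i,\qquad i\in[n],\quad \zeta\sim N(0,I).
$$
Substituting the probabilities $\lambda_i(1\pm\mu_i)/2$ into (1) gives
$$
V_{\mathsf{Lab}_\lambda}(\pi,f)=\sum_{i}\lambda_i\frac{\operatorname{Cov}_\pi(f,\mu_i)^2}{1-(\mathbb E_\pi\mu_i)^2},\tag{2}
$$
with $0/0=0$. As $t\to0$, the proxy gains information at the same rate without the denominators (Lemma 4).

### 2.1 Sidestepping Simulation

The classical way to compare experiments is to simulate one from the other. The following example, due in essence to Gavinsky et al. (2018), rules this out.

**Proposition 1.** *Let $n\ge144$, let $\Theta=\{1/4,3/4\}^n$, and let $\lambda$ be uniform. The goal is to output, with probability at least $2/3$, a classifier whose error on the pool is at most $\frac12-\frac1{2\sqrt n}$. The proxy achieves this with budget $144$. Any algorithm that queries labels needs more than $\sqrt n/2$ of them.*

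No such gap occurs when the loss satisfies the triangle inequality.

**Theorem 1.** *Let $\Theta\subset[0,1]^n$, $d$ and $\lambda$ be arbitrary, and let $\delta\le1/3$.*

*(i) If $\mathsf G_\lambda^{[t]}$ is $(\epsilon,\delta)$-accurate, then with $\ell=\log(t+2)$,*
$$N_{\mathsf{Lab}_\lambda}(c\ell\epsilon,\delta)\le c\ell t+\log(2/\delta).$$

*(ii) Suppose that $\max_i|\mu_i|\le\beta<1$ on $\Theta$. If $N$ labels are $(\epsilon,\delta)$-accurate, then with $\ell=\log(N+2)$ the proxy is $(c\ell\epsilon,\delta)$-accurate at budget*
$$t=c\ell\,\frac{N+\log(1/\delta)}{1-\beta^2}.$$

Instance-dependent guarantees transfer as well.

**Corollary 1.** *Suppose an estimator for $\mathsf G_\lambda^{[t]}$ has error at most $\epsilon(\eta)$ with probability $1-\delta$ at each $\eta\in\Theta$, where $\epsilon(\cdot)$ takes $K$ values. Let $\ell=\log(t+2)$. Then an estimator using at most $c\ell t+\log(2/\delta)$ labels has error at most $c\ell\,\epsilon(\eta)$ with probability $1-K\delta$ at each $\eta$.*

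**Main Takeaway:** For any metric goal and any prior knowledge, a design can be evaluated and optimized in the Gaussian model. Its upper bounds apply to real labels up to logarithms. If the labels are noisy, so do its lower bounds.

### 2.2 Comparison with the Chaining Estimator

Take $\Theta=[0,1]^n$ and a class $\mathcal G$ of classifiers. Let $d(\eta,\eta')$ be the largest discrepancy in $\mathrm{err}(h)-\mathrm{err}(h')$ over $h,h'\in\mathcal G$. In the proxy, least squares has error $O\big((w+\sigma\sqrt{\log(1/\delta)})/\sqrt t\big)$, where $w$ and $\sigma$ are the Gaussian width and diameter of $\mathcal G$ under the design.

Theorem 1 of Katz-Samuels et al. (2021) attains this rate with real labels. For $N\ge2\log(2/\delta)$ our Theorem 1(i) recovers it with an extra factor $\log^{3/2}(N+2)$, so their result is sharper in this case. Our result applies to every other model and metric, and it competes with the best Gaussian estimator in place of least squares. It also provides the converse. It can be applied within each stage of a sequential method, since the design is fixed given the past.

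## 3 Comparison under a Fixed Prior

Let $\Theta=\mathcal M$ be finite, and write $R_\pi(\mathsf X)=\min_{\hat\theta}\mathbb E\,d(\theta,\hat\theta(X))$ for the Bayes risk. We say that $\mathsf Y$ *dominates $\mathsf X$ along $\pi$* if
$$I(Z;X)\le I(Z;Y)$$
in the following situations. The law of $\theta$ is $\pi$, or a posterior of $\pi$ given finitely many draws of $\mathsf Y$. The variable $Z$ is finitely valued and independent of the new observation given $\theta$. If $\mathsf X\preceq\mathsf Y$, this holds along every prior (Lemma 3).

**Theorem 2.** *If $\mathsf Y$ dominates $\mathsf X$ along $\pi$, then for all integers $L,m\ge1$,*
$$
R_\pi(\mathsf Y^m)\le(2L+1)R_\pi(\mathsf X)+\operatorname{diam}(\Theta)\sqrt{\frac{I(\theta;X)}{2\binom{L+m}{L}}}.
$$

To see where the binomial coefficient comes from, let $J(\ell,j)$ be the information still needed, after $j$ draws of $\mathsf Y$, to locate $\theta$ within $(2\ell+1)R_\pi(\mathsf X)$. Let $Z$ be an optimal such description of $\theta$. Whatever the next draw of $\mathsf Y$ reveals about $Z$ is subtracted from $J$.

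A draw of $\mathsf X$ would reveal no more about $Z$. Resampling $Z$ given that hypothetical draw therefore gives a description that costs at most the amount revealed. The new description is only slightly less accurate, because $\mathsf X$ locates $\theta$. This yields Pascal's inequality,
$$J(\ell,j)\ge J(\ell+1,j)+J(\ell,j+1).$$

Thus about $L(\log|\Theta|)^{1/L}$ draws suffice at the price of a factor $O(L)$ in accuracy. The exponent $1/L$ is of the right order.

**Proposition 2.** *For all $m,r\ge1$ there is an instance in which $\mathsf Y$ dominates $\mathsf X$ along $\pi$, $\log|\Theta|\le(4em)^{2r}$, $\operatorname{diam}(\Theta)=r+1$, and*
$$R_\pi(\mathsf X)\le1,\qquad R_\pi(\mathsf Y^m)\ge(r+1)/2.$$

## 4 Comparison at Every Confidence Level

We return to arbitrary $\Theta$. Our main technical result is the following.

**Theorem 3.** *Let $\mathsf X\preceq\mathsf Y$, $\delta\le2/5$ and $D=D(\epsilon)<\infty$. If $\mathsf X$ is $(\epsilon,\delta)$-accurate, then for every integer $L\ge1$,*
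$$N_{\mathsf Y}(44L\epsilon,\delta/4)\le cLD^{1/L}.$$

With $L=\lceil\log D\rceil$, both overheads are doubly logarithmic in the covering number. With constant $L$, only a constant factor in accuracy is lost.

For a map $v:\Theta\to\ell_2$, let $\mathsf G_v^{[t]}$ observe $\sqrt t\,v(\theta)$ in standard white noise, and put $S_v(\pi,f)=\|\operatorname{Cov}_\pi(f,v)\|^2$.

**Theorem 4.** *Let $\delta\le1/3$ and $\kappa>0$. Let $L\ge1$ be an integer, and put $M=cL\,D(\epsilon)^{1/L}$.*

*(a) If $V_{\mathsf X}\le\kappa V_{\mathsf Y}$, then*
$$N_{\mathsf Y}(44L\epsilon,\delta)\le M\kappa\,[N_{\mathsf X}(\epsilon,\delta)+\log(1/\delta)]+\log(2/\delta).$$

*(b) If $S_v\le\kappa V_{\mathsf Y}$ and $\mathsf G_v^{[t]}$ is $(\epsilon,\delta)$-accurate, then $D(\epsilon)\le3\kappa t+2$ and*
$$N_{\mathsf Y}(44L\epsilon,\delta)\le M\kappa t+\log(2/\delta).$$

*(c) If $V_{\mathsf X}\le\kappa S_v$, then $\mathsf G_v^{[t]}$ is $(44L\epsilon,\delta)$-accurate whenever $t\ge M\kappa\,[N_{\mathsf X}(\epsilon,\delta)+\log(1/\delta)]$.*

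The entropy can often be removed from these bounds. If all $p_\theta$ are within KL divergence $K$ of one distribution, then $D(\epsilon)\le\frac32KN_{\mathsf X}(\epsilon,\delta)+2$ by Lemma 2.

### 4.1 Discussion of Theorem 3

Mutual information is an average, so the argument of Section 3 does not see events of probability $\delta$. Boosting it by a majority vote would multiply the sample size by $\log(1/\delta)$.

We instead run the argument *conditionally on an arbitrary event of probability at least $\delta$*. Conditioning perturbs the draws of $\mathsf Y$ at a total KL cost of $\log(1/\delta)$. Lemma 7 matches each such perturbation with a perturbation of $\mathsf X$ of comparable cost and information. An estimator that fails with probability $\delta$ survives the matched perturbation. This produces a list of $\mathrm{poly}(1/\delta)$ candidates, from which pairwise tests select one.

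### 4.2 Consequences beyond Classification

**Density estimation.** Let $\Theta$ be any class of densities satisfying $0<a\le p_\theta\le b$ with respect to a probability measure $\nu$. Take $v(\theta)=p_\theta\in L_2(\nu)$. By (1), $S_v/b\le V\le S_v/a$. Hence $N$ samples and white noise of variance $1/N$ are equivalent in every metric, up to factors of order $\log N$ in sample size and accuracy. The same holds for random-design binary regression with success probabilities bounded away from 0 and 1.

**Linear designs.** Suppose arm $x$ returns a $\pm1$ outcome with mean $\langle x,\theta\rangle\in[-\beta,\beta]$, and let $A(\lambda)=\mathbb E_{x\sim\lambda}xx^\top$. By (2), if $\kappa A(\lambda')-A(\lambda)$ is positive semidefinite, then the information of design $\lambda$ is at most $\kappa/(1-\beta^2)$ times that of $\lambda'$. So the Loewner order ranks designs for all structured problems with metric loss, even when the budget is far below the dimension.

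**Heavy tails.** Suppose $Y$ is a random vector with mean $v(\theta)$ and $\mathbb E_\theta\langle u,Y\rangle^2\le\kappa\|u\|^2$ for all $u$. For $u=\operatorname{Cov}_\pi(f,v)$, Cauchy–Schwarz gives
$$\|u\|^2=\operatorname{Cov}(\mathbb E[f\mid Y],\langle u,Y\rangle)\le\sqrt{\kappa V_{\mathsf Y}}\,\|u\|.$$
So part (b) applies. A second moment bound yields the Gaussian rate and confidence, up to logarithms, under any constraint on the mean and in any metric.

## 5 Limits of the Comparison

The ratio of Fisher informations is the correct exchange rate between experiments.

**Proposition 3.** *Suppose $\mathbb E_\pi f=0$ and $V_{\mathsf X}(\pi,f)>\kappa V_{\mathsf Y}(\pi,f)$. Consider testing whether i.i.d. draws come from the mixture under $\pi$ or under $(1+\tau f)\pi$. For all small $\tau>0$, error $1/3$ requires at least $\kappa/c$ times as many draws of $\mathsf Y$ as of $\mathsf X$.*

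For experiments that are affine on a convex domain, such as labels and densities, these two mixtures are themselves instances. The order $\preceq$ also does not compare risks draw for draw.

**Proposition 4.** *For each $\delta\in(0,1/4)$ there are $c_\delta>0$ and arbitrarily large finite metric spaces $\Theta=\mathcal M$, with experiments $\mathsf X\preceq\mathsf Y$, such that $\mathsf X$ is $(1,\delta)$-accurate but $\mathsf Y$ is not $(c_\delta\log|\Theta|,1/2)$-accurate.*

We do not know whether, under the full order $\mathsf X\preceq\mathsf Y$, a universal number of draws gives a universal factor in accuracy. By Proposition 2, a proof would have to use more than domination along one prior.

## 6 Related Work and Discussion

**Experimental Design.** Ranking designs by information matrices is classical (Kiefer, 1974). Spectral rounding of a continuous design requires a budget at least the dimension (Allen-Zhu et al., 2021). Camilleri et al. (2021) avoid rounding through robust estimation and a union bound, and Katz-Samuels et al. (2021) do so through chaining. Both treat linear targets. For general norms under heavy tails, see Lugosi and Mendelson (2019).

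**Comparison of Experiments.** The theories of Blackwell (1953) and Le Cam (1986) compare experiments for all bounded losses. Asymptotic equivalence with white noise is known under smoothness assumptions (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 1998), and can fail at smoothness $1/2$ (Brown and Zhang, 1998). Rates can also be matched whenever a formula for them exists. This is the case for Hellinger-type losses (Birgé, 1983; Yang and Barron, 1999) and for linear functionals on convex sets (Donoho and Liu, 1991). Our results need neither simulation nor a formula.

**The Less Noisy Order.** The contents of Lemma 3 are known (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018; Makur and Zheng, 2020). They compare binary decisions and squared Euclidean risks. In particular, Ben-David and Blais (2020, Theorem 8), using a theorem of Samorodnitsky (2016), show that noisy and exact nonadaptive queries are equivalent for Boolean functions. To our knowledge, the comparison for arbitrary metrics and models is new.

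**Techniques.** Rate-distortion targets appear in Russo and Van Roy (2022). Our iteration resembles proofs of the spread lemma (Alweiss et al., 2021; Mossel et al., 2022). Lemma 7 adapts variational formulas for Rényi information (Csiszár, 1995). The final tournament follows Birgé (1983), and Corollary 1 uses the method of Lepski (1991).

**Scope.** Our estimators are not computationally efficient, and we compare fixed designs. For adaptive queries to Boolean functions, see Ben-David and Blais (2020) and the composition theorem of Pednekar and Podder (2026).

## A Technical Lemmas

We repeatedly use the following consequence of data processing. For any event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{3}$$

**Lemma 1.** *Consider a problem with finitely many actions, each correct or incorrect at each $\theta$. If every prior admits a rule with average failure probability at most $\delta$, then one randomized rule fails with probability at most $\delta$ at every $\theta$.*

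*Proof.* Randomized rules form a convex weak\*-compact subset of a finite power of $L_\infty$. The failure probability at each $\theta$ is affine and continuous on this set. By the minimax theorem, every finite subset of $\Theta$ admits a rule that fails with probability at most $\delta$ on it. The finite intersection property completes the proof. ∎

**Lemma 2.** *If $\mathsf X$ is $(\epsilon,1/3)$-accurate and $\mathrm{KL}(p_\theta\|Q)\le K$ for all $\theta$, then $D(\epsilon)\le\frac32K+2$.*

*Proof.* By Fano's inequality, a subset of $\Theta$ with pairwise distances above $2\epsilon$ has log-cardinality at most $\frac32(K+\log 2)$. A maximal such subset is a $2\epsilon$-cover. ∎

**Lemma 3.** *Let $\mathsf X\preceq\mathsf Y$, and let $w,w'$ be finitely supported nonnegative weights on $\Theta$.*

*(a) $\mathsf X^k\preceq\mathsf Y^k$ for all $k$.*

*(b) $\int q_w^\alpha q_{w'}^{1-\alpha}\le\int p_w^\alpha p_{w'}^{1-\alpha}$ for $\alpha\in(0,1)$, and $\mathsf Y$ dominates $\mathsf X$ along every prior.*

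*(c) $\int\min(q_w,q_{w'})\le2\int\min(p_w,p_{w'})$.*

*Proof.* Write $\mathcal E_{\mathsf X}(\pi,f)=\operatorname{Var}_\pi f-V_{\mathsf X}(\pi,f)$ for the minimum mean squared error. For any further experiment $\mathsf W$ with posterior $\pi_W$,
$$\mathcal E_{\mathsf X\otimes\mathsf W}(\pi,f)=\mathbb E\,\mathcal E_{\mathsf X}(\pi_W,f).\tag{4}$$
Replacing one draw at a time proves (a).

Next, rescale so that $\pi=w+w'$ is a prior, and take $f=w/\pi$. Then
$$\int\frac{p_wp_{w'}}{p_\pi}=\mathbb E_\pi f-(\mathbb E_\pi f)^2-V_{\mathsf X}(\pi,f).$$
Hence, for all weights,
$$\int\frac{q_wq_{w'}}{q_w+q_{w'}}\le\int\frac{p_wp_{w'}}{p_w+p_{w'}}.\tag{5}$$
Part (c) follows because $\frac12\min(x,y)\le\frac{xy}{x+y}\le\min(x,y)$.

For (b), apply (5) to $(w,uw')$ and integrate, using the identity
$$x^\alpha y^{1-\alpha}=c_\alpha\int_0^\infty\frac{x\cdot uy}{x+uy}\,u^{\alpha-2}\,du,\qquad c_\alpha>0.$$
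Letting $\alpha\uparrow1$ gives $\mathrm{KL}(p_{\pi'}\|p_\pi)\le\mathrm{KL}(q_{\pi'}\|q_\pi)$ for priors $\pi'\ll\pi$. Finally, $I(Z;X)=\mathbb E\,\mathrm{KL}(p_{\pi_Z}\|p_\pi)$, where $\pi_Z$ is the law of $\theta$ given $Z$. ∎

For an experiment $\mathsf X$, let $\mathsf X^{(t)}$ consist of a $\mathrm{Poisson}(t)$ number of independent draws.

**Lemma 4.** *For every $t>0$:*

- *if $V_{\mathsf X}\le\kappa V_{\mathsf Y}$, then $\mathsf X^{(t)}\preceq\mathsf Y^{(\kappa t)}$;*
- *if $S_v\le\kappa V_{\mathsf Y}$, then $\mathsf G_v^{[t]}\preceq\mathsf Y^{(\kappa t)}$;*
- *if $V_{\mathsf X}\le\kappa S_v$, then $\mathsf X^{(t)}\preceq\mathsf G_v^{[\kappa t]}$.*

*Proof.* Fix $f$ and a finite set $\Theta_0\subset\Theta$. All error terms below are uniform over priors on $\Theta_0$.

**Step 1: Small increments.** Let $\mathsf X_s$ show a draw of $\mathsf X$ with probability $s$ and a blank otherwise. Then $V_{\mathsf X_s}=sV_{\mathsf X}$.

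For $\mathsf G_v^{[s]}$ with $s\le1$, sufficiency lets us work in the finite-dimensional span of $v(\Theta_0)$. The log-likelihoods are $g_\theta=\sqrt s\langle\zeta,v(\theta)\rangle+O(s)$. Consider the mean of $f$ under the law proportional to $\pi e^{\tau g}$. Its derivative at $\tau=0$ is $\operatorname{Cov}_\pi(f,g)$. Its second derivative is at most $2\|f\|_\infty\|g\|_\infty^2$ in absolute value. So the posterior mean equals
$$\mathbb E_\pi f+\sqrt s\,\langle\zeta,\operatorname{Cov}_\pi(f,v)\rangle+O\big(s(1+\|\zeta\|^2)\big),$$
and $V_{\mathsf G_v^{[s]}}=sS_v+O(s^{3/2})$.

**Step 2: Adding the increments.** In each of the three cases, compare an increment of size $t/k$ on the left with one of size $\kappa t/k$ on the right. The required inequality holds up to an additive $O(k^{-3/2})$. By (4), it holds for the $k$-fold products up to $O(k^{-1/2})$.

The product $(\mathsf G_v^{[t/k]})^k$ is equivalent to $\mathsf G_v^{[t]}$ by sufficiency. Also,
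$$V_{(\mathsf X_{t/k})^k}=\sum_j\mathbb P(\mathrm{Bin}(k,t/k)=j)\,V_{\mathsf X^j}\longrightarrow V_{\mathsf X^{(t)}},$$
since $V_{\mathsf X^j}\le\operatorname{Var}_\pi f$. Let $k\to\infty$. ∎

## B Proof of Theorem 2

**Lemma 5 (Resampling).** *Let $(\theta,Z,W,X)$ have any joint law, with $\theta$ and $Z$ finitely valued in $\Theta$, and let $\hat\theta$ be a function of $X$. There is $Z'$, with the same range as $Z$, such that:*

*(a) $I(\theta;Z'\mid W)\le I(Z;X\mid W)$;*

*(b) $\mathbb E\,d(\theta,Z')\le\mathbb E\,d(\theta,Z)+2\,\mathbb E\,d(\theta,\hat\theta)$;*

*(c) $\mathbb P(d(\theta,Z')>r+2\epsilon)\le\mathbb P(d(\theta,Z)>r)+2\,\mathbb P(d(\theta,\hat\theta)>\epsilon)$ for all $r,\epsilon$.*

*Proof.* Draw $Z'$ from the conditional law of $Z$ given $(X,W)$, using fresh randomness. By data processing,
$$I(\theta;Z'\mid W)\le I(X;Z'\mid W)=I(X;Z\mid W).$$
Moreover $d(\hat\theta,Z')$ has the same law as $d(\hat\theta,Z)$. Parts (b) and (c) follow from $d(\theta,Z')\le d(\theta,\hat\theta)+d(\hat\theta,Z')$ and $d(\hat\theta,Z)\le d(\hat\theta,\theta)+d(\theta,Z)$. ∎

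**Lemma 6.** *Let $J\ge0$ on $\{0,\dots,L\}\times\{0,\dots,m\}$ be nonincreasing in each argument. Let $K\ge1$ and $a\ge0$, and suppose that for $\ell<L$ and $j<m$,*
$$J(\ell+1,j)\le K\,[J(\ell,j)-J(\ell,j+1)]+a.$$
*Then $J(L,m)\le a+K^LJ(0,0)/\binom{L+m}{L}$.*

*Proof.* We may assume $J(L,m)>a$. Then $U(\ell,j)=K^{-\ell}(J(\ell,j)-a)$ is positive and nonincreasing in each argument. It satisfies $U(\ell,j)\ge U(\ell+1,j)+U(\ell,j+1)$. Backward induction gives $U(\ell,j)\ge\binom{L-\ell+m-j}{L-\ell}U(L,m)$. Take $\ell=j=0$. ∎

*Proof of Theorem 2.* Let $\hat\theta$ attain $R=R_\pi(\mathsf X)$, and write $Y^j=(Y_1,\dots,Y_j)$. Let $J(\ell,j)$ be the infimum of $I(\theta;Z\mid Y^j)$ over $\Theta$-valued $Z$ that are drawn from a kernel given $(\theta,Y^j)$ and satisfy $\mathbb E\,d(\theta,Z)\le(2\ell+1)R$. The choice $Z=\hat\theta(X)$ shows that $J(0,0)\le I(\theta;X)$.

Let $Z$ be feasible for $(\ell,j)$. Since $Z$ is independent of $Y_{j+1}$ given $(\theta,Y^j)$,
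$$I(\theta;Z\mid Y^j)=I(Z;Y_{j+1}\mid Y^j)+I(\theta;Z\mid Y^{j+1}).\tag{6}$$
The last term is at least $J(\ell,j+1)$. By domination, the first term on the right is at least $I(Z;X\mid Y^j)$ for a fresh draw $X$. By Lemma 5(a,b), this is at least $J(\ell+1,j)$. Lemma 6 with $K=1$ and $a=0$ now gives
$$J(L,m)\le I(\theta;X)\Big/\tbinom{L+m}L.$$

Finally, let $Z$ be feasible for $(L,m)$, and let the estimator $Z^*$ be a fresh draw from the law of $Z$ given $Y^m$. The KL divergence between the laws of $(\theta,Y^m,Z)$ and $(\theta,Y^m,Z^*)$ is $I(\theta;Z\mid Y^m)$. Pinsker's inequality and an infimum over $Z$ give the result. ∎

## C Proof of Theorem 3

We first show that the order $\preceq$ is stable under perturbation.

**Lemma 7.** *Let $\mathsf X\preceq\mathsf Y$, and let $(\theta,Z)$ be finitely valued. Given $(\theta,Z)$, let $\tilde Y$ have density $\tilde q_\theta$, where $k=\mathbb E\,\mathrm{KL}(\tilde q_\theta\|q_\theta)<\infty$. For every $s>0$ there is $\tilde X$, with conditional densities $\tilde p_{\theta,z}$, such that*
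$$I(Z;\tilde X)+s\,\mathbb E\,\mathrm{KL}(\tilde p_{\theta,Z}\|p_\theta)\le I(Z;\tilde Y)+(s+1)k.$$

*Proof.* Let $\pi$ be the law of $\theta$ and $\pi_z$ its law given $Z=z$. Put $\alpha=s/(1+s)$ and fix $z$. For positive weights $w$ on the support of $\pi_z$, define
$$
H_w=\int p_w^\alpha p_\pi^{1-\alpha},\qquad \nu_w=\frac{p_w^\alpha p_\pi^{1-\alpha}}{H_w},\qquad F_{\mathsf X}(w)=-(1+s)\log H_w-s\sum_\theta\pi_z(\theta)\log\frac{\pi_z(\theta)}{w_\theta}.
$$
Define $F_{\mathsf Y}$ in the same way. Both functions are invariant under rescaling $w$, and $F_{\mathsf X}\le F_{\mathsf Y}$ by Lemma 3(b).

**Step 1: A variational inequality.** Let $w$ sum to one. Let $\Gamma(\theta,x)=\pi_z(\theta)\tilde p_\theta(x)$ be any joint density with first marginal $\pi_z$, and let $\nu$ be its second marginal. By the chain rule and data processing,
$$\mathrm{KL}(\pi_z\|w)+\sum_\theta\pi_z(\theta)\mathrm{KL}(\tilde p_\theta\|p_\theta)\ge\mathrm{KL}(\nu\|p_w).$$
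Also $\mathrm{KL}(\nu\|p_\pi)+s\,\mathrm{KL}(\nu\|p_w)=(1+s)[\mathrm{KL}(\nu\|\nu_w)-\log H_w]$. Therefore
$$\mathrm{KL}(\nu\|p_\pi)+s\sum_\theta\pi_z(\theta)\mathrm{KL}(\tilde p_\theta\|p_\theta)\ge F_{\mathsf X}(w).\tag{7}$$
The same inequality holds for $\mathsf Y$. Equality holds in (7) for
$$\Gamma_w(\theta,x)=\nu_w(x)\,\frac{w_\theta p_\theta(x)}{p_w(x)},$$
provided that the first marginal of $\Gamma_w$ is $\pi_z$.

**Step 2: Matching the marginal.** Let $\pi_{\min}$ be the least positive mass of $\pi$. On the simplex $p_w\le p_\pi/\pi_{\min}$, so $\pi_{\min}^{1-\alpha}\le H_w\le1$. Thus $F_{\mathsf X}\to-\infty$ at the boundary, and $F_{\mathsf X}$ has an interior maximizer $w$. By scale invariance, $w$ is a critical point among all positive weights. Dominated convergence gives
$$\frac{\partial F_{\mathsf X}}{\partial\log w_\theta}=-s\int\Gamma_w(\theta,\cdot)+s\,\pi_z(\theta).$$
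So the first marginal of $\Gamma_w$ is $\pi_z$. Set $\tilde p_{\theta,z}=\Gamma_w(\theta,\cdot)/\pi_z(\theta)$.

**Step 3: Comparison.** Use equality in (7) for $\mathsf X$, then $F_{\mathsf X}(w)\le F_{\mathsf Y}(w)$, then (7) for $\mathsf Y$:
$$\mathrm{KL}(\nu_w\|p_\pi)+s\sum_\theta\pi_z(\theta)\mathrm{KL}(\tilde p_{\theta,z}\|p_\theta)\le\mathrm{KL}(\tilde q_{\pi_z}\|q_\pi)+s\sum_\theta\pi_z(\theta)\mathrm{KL}(\tilde q_\theta\|q_\theta).$$
Average over $z$. The first term on the left becomes at least $I(Z;\tilde X)$. The first term on the right becomes $I(Z;\tilde Y)+\mathrm{KL}(\tilde q_\pi\|q_\pi)\le I(Z;\tilde Y)+k$. ∎

The maximizers depend only on the law of $(\theta,Z)$, which ranges over a finite-dimensional simplex, and they can be selected measurably. The lemma therefore also holds conditionally on a further random variable.

*Proof of Theorem 3.* Let $\mathcal A$ be a $2\epsilon$-cover with $\log|\mathcal A|\le D$.

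**Step 1: Constant amplification.** Run the given estimator on $k_0$ independent draws. Output a point of $\mathcal A$ within $3\epsilon$ of more than half of the estimates, if there is one. If more than half of the estimates are $\epsilon$-accurate, such a point exists and is $4\epsilon$-accurate. Since $\delta\le2/5$, the failure probability is at most $(4\delta(1-\delta))^{k_0/2}\le\delta^{k_0/50}$.

Put $\epsilon_1=4\epsilon$, $\delta_1=\delta^{k_0/50}$ and $\Lambda=\log(1/\delta_1)$. Choose the universal constant $k_0$ so that
$$\delta_1\le1/16,\qquad(212\,\Lambda\delta_1^{-1/4}+3)\,\delta_1\le\delta/4.\tag{8}$$
By Lemma 3(a), we may rename $\mathsf X^{k_0}$ and $\mathsf Y^{k_0}$ as $\mathsf X$ and $\mathsf Y$. We include the estimator's random seed in $X$, which does not change $V_{\mathsf X}$. So some function $\hat\theta(X)$ is $(\epsilon_1,\delta_1)$-accurate. Set
$$m=\lceil32LD^{1/L}\rceil,\qquad u=\Lambda/m,\qquad r=(2L+1)\epsilon_1.$$

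**Step 2: Estimation on an unlikely event.** Fix a prior, and let $\mathbb P$ be the law of $(\theta,Y^{2m})$.

*Claim. If $\mathbb P(B)\ge\delta_1$, then some function $g(Y^{2m})\in\mathcal A$ satisfies $\mathbb P(d(\theta,g)\le r\mid B)\ge\delta_1^{1/4}/106$.*

Throughout this step we work under $\tilde{\mathbb P}=\mathbb P(\cdot\mid B)$. Let
$$k_i=\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde{\mathbb P}_{Y_i\mid\theta,Y^{i-1}}\,\big\|\,q_\theta\big).$$
The chain rule gives $\sum_ik_i\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\Lambda$. So there are indices $i_0<\dots<i_{m-1}$ at which $k_i\le u$.

Let $\mathcal J(\ell,i)$ be the infimum of $I(\theta;Z\mid Y^i)$ over $\mathcal A$-valued $Z$ that are drawn from a kernel given $(\theta,Y^i)$ and satisfy
$$\tilde{\mathbb P}\big(d(\theta,Z)>(2\ell+1)\epsilon_1\big)\le\frac\ell{2L}.$$
Rounding $\theta$ to $\mathcal A$ shows that $\mathcal J(0,0)\le D$. Identity (6) remains valid under $\tilde{\mathbb P}$, so $\mathcal J$ is nonincreasing in both arguments.

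**Step 2.1: One index.** Suppose $k_i\le u$ and $\ell<L$. Let $W=Y^{i-1}$, let $Z$ be feasible for $(\ell,i-1)$, and let $\iota=I(Z;Y_i\mid W)$. Apply Lemma 7 conditionally on $W$, with $s=1+\iota/u$. Since $\iota+(s+1)u=2su$, we obtain $\tilde X$ such that
$$I(Z;\tilde X\mid W)\le2\iota+2u,\qquad\tilde{\mathbb E}\,\mathrm{KL}(\tilde p_{\theta,Z,W}\|p_\theta)\le2u.$$

Call a value of $(\theta,Z,W)$ *spoiled* if the conditional probability of $d(\theta,\hat\theta(\tilde X))>\epsilon_1$ exceeds $1/2$. By (3), the KL divergence at a spoiled value is at least $\Lambda/2-\log2\ge\Lambda/4$. By Markov's inequality, spoiled values have probability at most $8u/\Lambda=8/m\le1/(4L)$.

Using extra randomness, define an event $E$ whose conditional probability given $(\theta,Z,W)$ is exactly $1/2$. At unspoiled values, choose it inside $\{d(\theta,\hat\theta(\tilde X))\le\epsilon_1\}$. Conditioning on $E$ leaves the law of $(\theta,Z,W)$ unchanged. Let $X^*$ denote $\tilde X$ under this conditioning. Then $d(\theta,\hat\theta(X^*))>\epsilon_1$ with probability at most $1/(4L)$, and
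$$\tfrac12I(Z;X^*\mid W)\le I(Z;\tilde X\mid W,\mathbf 1_E)\le I(Z;\tilde X\mid W)+\log2.$$

Lemma 5(a,c) now gives a $Z'$ that is feasible for $(\ell+1,i-1)$ and has $I(\theta;Z'\mid W)\le4\iota+a$, where $a=4u+2\log2$. By (6), $\iota\le I(\theta;Z\mid W)-\mathcal J(\ell,i)$. Taking the infimum over $Z$,
$$\mathcal J(\ell+1,i-1)\le4\,[\mathcal J(\ell,i-1)-\mathcal J(\ell,i)]+a.\tag{9}$$

**Step 2.2: Iterating.** Define $J(\ell,j)=\mathcal J(\ell,i_j-1)$ for $j<m$, and $J(\ell,m)=\mathcal J(\ell,2m)$. Monotonicity gives $J(\ell,j+1)\le\mathcal J(\ell,i_j)$. So (9) implies the hypothesis of Lemma 6 with $K=4$. Since $\binom{L+m}L\ge(m/L)^L\ge32^LD$, we get $\mathcal J(L,2m)\le a+1/8$.

Hence some $Z$ satisfies $\tilde{\mathbb P}(d(\theta,Z)\le r)\ge1/2$ and $I(\theta;Z\mid Y^{2m})\le a+1/4$. Let $Z^*$ be a fresh draw from the law of $Z$ given $Y^{2m}$. By (3) and $8u\le\Lambda/4$,
$$\tilde{\mathbb P}(d(\theta,Z^*)\le r)\ge\exp\big(-2(a+\tfrac14+\log2)\big)=\frac{e^{-8u}}{64\sqrt e}\ge\frac{\delta_1^{1/4}}{106}.$$
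The best deterministic function of $Y^{2m}$ does at least as well. This proves the claim.

**Step 3: A short list.** Apply the claim repeatedly, each time taking $B$ to be the event that all previous functions miss $\theta$ by more than $r$. While $\mathbb P(B)\ge\delta_1$, each application multiplies this probability by at most $1-\delta_1^{1/4}/106$. After at most
$$n_0=\lceil106\,\Lambda\delta_1^{-1/4}\rceil$$
applications it is at most $\delta_1$.

The number $n_0$ does not depend on the prior. By Lemma 1, there is a rule that uses $2m$ draws and outputs $n_0$ points of $\mathcal A$. For every $\theta$, one of these points is within $r$ of $\theta$ with probability at least $1-\delta_1$.

**Step 4: Selection.** Let $z,z'\in\mathcal A$ satisfy $d(z,z')>2(r+\epsilon_1)$. Consider testing $d(\theta,z)\le r$ against $d(\theta,z')\le r$. Under $\mathsf X$, checking whether $d(\hat\theta,z)\le r+\epsilon_1$ errs with probability at most $\delta_1$ at each such $\theta$. By Lemma 3(c) and Lemma 1, some test on one draw of $\mathsf Y$ errs with probability at most $2\delta_1$ at each such $\theta$.

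On one fresh draw, run these tests for all such pairs in the list. Output any member that loses no test. Suppose the list contains $z^*$ with $d(\theta,z^*)\le r$. With probability at least $1-2n_0\delta_1$, the point $z^*$ wins all its tests. In that case an undefeated member exists, and every undefeated member is within $2(r+\epsilon_1)$ of $z^*$. The error is then at most
$$3r+2\epsilon_1=(6L+5)\epsilon_1\le44L\epsilon.$$
By (8), the total failure probability is at most $(2n_0+1)\delta_1\le\delta/4$. We used $k_0(2m+1)\le cLD^{1/L}$ draws of the original experiment. ∎

## D Proofs of Theorem 4, Theorem 1 and Corollary 1

*Proof of Theorem 4.* We use two Chernoff bounds:
$$\mathbb P(\mathrm{Poisson}(t)<t/2)\le e^{-t/8},\qquad\mathbb P(\mathrm{Poisson}(t)>2t+x)\le e^{-x}.$$
Let $M_0$ be the number of draws required by Theorem 3.

(a) Put $t=2N_{\mathsf X}(\epsilon,\delta)+8\log(5/\delta)$. Then $\mathsf X^{(t)}$ is $(\epsilon,6\delta/5)$-accurate. By Lemma 4 and Theorem 3, $M_0$ draws of $\mathsf Y^{(\kappa t)}$ are $(44L\epsilon,3\delta/10)$-accurate. With probability at least $1-\delta/2$, they use at most $2M_0\kappa t+\log(2/\delta)$ draws of $\mathsf Y$.

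(b) The same argument applies with $\mathsf G_v^{[t]}\preceq\mathsf Y^{(\kappa t)}$. For the entropy bound, take $\pi$ uniform on $\{\theta,\theta'\}$ and $f=\pm1$. This gives $\|v(\theta)-v(\theta')\|^2/4=S_v\le\kappa$. So all KL divergences in $\mathsf G_v^{[t]}$ are at most $2\kappa t$, and Lemma 2 applies.

(c) Argue as in (a), using $\mathsf X^{(t)}\preceq\mathsf G_v^{[\kappa t]}$. The $M_0$ draws of $\mathsf G_v^{[\kappa t]}$ are equivalent to one draw of $\mathsf G_v^{[M_0\kappa t]}$. ∎

*Proof of Theorem 1.* Take $v(\eta)=(\sqrt{\lambda_i}\mu_i)_i$. By (2), $S_v\le V_{\mathsf{Lab}_\lambda}$. Under the assumption of (ii) we also have $V_{\mathsf{Lab}_\lambda}\le S_v/(1-\beta^2)$.

Part (i) is Theorem 4(b) with $L=\lceil\log(3t+2)\rceil$. For (ii), each label is within KL divergence $\log2$ of a fair coin, so $D(\epsilon)\le2N+2$ by Lemma 2. Apply Theorem 4(c) with $L=\lceil\log(2N+2)\rceil$. ∎

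*Proof of Corollary 1.* Let the values be $\epsilon_1<\dots<\epsilon_K$. Apply Theorem 1(i) to each set $\{\eta:\epsilon(\eta)\le\epsilon_k\}$, obtaining estimators $\hat\eta_k$ with accuracy $r_k=c\ell\epsilon_k$. Run them on the same sample. Output $\hat\eta_k$ for the least $k$ such that $d(\hat\eta_k,\hat\eta_j)\le2r_j$ for all $j\ge k$.

Suppose $\epsilon(\eta)=\epsilon_{k^*}$. With probability at least $1-K\delta$, all $\hat\eta_j$ with $j\ge k^*$ are accurate. Then the selected index is at most $k^*$, and the error is at most $3r_{k^*}$. ∎

## E Examples and Lower Bounds

*Proof of Proposition 1.* Write classifiers as $h\in\{\pm1\}^n$. The goal is $\frac1n\sum_ih_i\mu_i\ge1/\sqrt n$, where $\mu_i=\pm1/2$.

In the proxy, let $h_i$ be the sign of the $i$th observation. Then $\mathbb E\,h_i\mu_i=\frac12\mathbb P(|\zeta_1|\le6/\sqrt n)\ge2/\sqrt n$. By Hoeffding's inequality, the failure probability is at most $e^{-2}$.

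For labels, draw $\mu$ uniformly and allow at most $\sqrt n/2$ queries. The queried examples contribute at most $1/(4\sqrt n)$ to the average. The remaining $\mu_i$ are conditionally independent and unbiased. So they contribute at least $3/(4\sqrt n)$ with probability at most $e^{-9/8}<1/3$. ∎

*Proof of Proposition 2.* **Step 1: Define the instance.** Let $\mathcal T$ be the family of $r$-subsets of $[4mr]$. Let $\theta=(\theta_T)_{T\in\mathcal T}$ have independent coordinates, uniform on an alphabet of size $4|\mathcal T|$. Then $\log|\Theta|\le|\mathcal T|^2\le(4em)^{2r}$.

Let $S_j=\{T:j\in T\}$. Join two parameters if they agree on some $S_j$, and let $d$ be the graph distance. The experiment $\mathsf X$ reveals a uniform $j$ and $\theta_{S_j}$, so $R_\pi(\mathsf X)\le1$. The experiment $\mathsf Y$ reveals $\theta$ with probability $1/(4m)$ and is blank otherwise.

**Step 2: Domination.** Every posterior under $\mathsf Y$ is $\pi$ or a point mass, so it suffices to check $\pi$. Order the coordinates. By independence,
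$$I(Z;\theta_{S_j})\le\sum_{T\in S_j}I(Z;\theta_T\mid\theta_{<T}).$$
Each $T$ lies in a $1/(4m)$ fraction of the sets $S_j$. Hence $I(Z;X)\le I(Z;\theta)/(4m)=I(Z;Y)$.

**Step 3: Distances.** Any $r+1$ distinct sets $S_j$ have empty intersection, so the diameter is at most $r+1$. Any $r$ of them intersect, so parameters within distance $r$ share a coordinate. A ball of radius $r$ therefore has prior mass at most $1/4$. Since $\mathsf Y^m$ reveals $\theta$ with probability at most $1/4$, every estimator has error $r+1$ with probability at least $1/2$. ∎

*Proof of Proposition 3.* The second mixture has density $p_\pi(1+\tau\,\mathbb E[f\mid X])$. Its Hellinger affinity with $p_\pi$ is $1-\tau^2V_{\mathsf X}/8+O(\tau^3)$, and likewise for $\mathsf Y$. When two distributions have affinity $1-h$ with $h$ small, testing between them takes $\Theta(1/h)$ draws (Le Cam, 1986). ∎

*Proof of Proposition 4.* **Step 1: Define the instance.** Choose $K$ with $3\sqrt{6/K}\le\delta/2$, and then $\sigma$ with $3\sigma\sqrt{K/\delta}\le\delta/2$. For some degree $\Delta=\Delta(\delta)$, there are arbitrarily large $\Delta$-regular graphs whose random walk operator has norm at most $\sigma$ on mean-zero functions (Friedman, 2008). Let $\Theta$ be the vertex set of such a graph, with the graph metric.

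The experiment $\mathsf X$ shows a uniform neighbor of $\theta$ with probability $1-\delta$, and a uniform vertex otherwise. Let $\mathsf W$ show $\theta$ and three independent uniform decoys, in random order. The experiment $\mathsf Y$ shows $\theta$ alone with probability $1/4$, and a draw of $\mathsf W$ otherwise.

**Step 2: Domination.** Fix $\pi$ and $f$ with mean $0$ and variance $1$. Let $g=|\Theta|\pi$, and call a vertex *heavy* if $g>K$ there, and *light* otherwise. Let $\phi$ equal $f$ on heavy vertices and equal $\mathbb E_\pi[f\mid\text{light}]$ on light ones. Put $\psi=f-\phi$ and $b=\operatorname{Var}_\pi\phi$, so that $\operatorname{Var}_\pi\psi=1-b$.

With probability $\delta$ the observation $X$ is independent of $\theta$, so $V_{\mathsf X}(\pi,\phi)\le(1-\delta)b$. Relative to the uniform measure, $X$ has density at least $\delta$. Under that measure $g\psi$ has mean zero and second moment at most $K$. So (1) gives $V_{\mathsf X}(\pi,\psi)\le\sigma^2K/\delta$. Since $\sqrt{V_{\mathsf X}}$ is a seminorm in $f$,
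$$V_{\mathsf X}(\pi,f)\le(1-\delta)b+\delta/2.$$

From $\mathsf W$, predict $f$ by the value of $\phi$ at the first heavy entry, or by its light value if no entry is heavy. This equals $\phi(\theta)$ unless it is the value at a heavy decoy. On heavy vertices the uniform measure is at most $\pi/K$. So the mean squared difference from $\phi(\theta)$ is at most $6/K$, and
$$V_{\mathsf W}(\pi,f)\ge1-\big(\sqrt{1-b}+\sqrt{6/K}\big)^2\ge b-\delta/2.$$
Hence $V_{\mathsf Y}\ge\frac14+\frac34b-\frac\delta2$, and $V_{\mathsf Y}-V_{\mathsf X}\ge(\frac14-\delta)(1-b)\ge0$.

**Step 3: Accuracy.** The observation $X$ is itself a $(1,\delta)$-accurate estimator. Under the uniform prior, the four entries of $\mathsf W$ are i.i.d. uniform and each is equally likely to be $\theta$. Put $r=\log|\Theta|/(4\log\Delta)$. The entries are pairwise more than $2r$ apart with probability $1-o(1)$. So any estimator based on $\mathsf Y$ is within $r$ of $\theta$ with probability at most $\frac14+\frac3{16}+o(1)<\frac12$. ∎
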